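# Consistency of a Newtonian Description Length: On Model Order Selection for Arbitrary Signal Models in Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model order selection criterion should be consistent both as the sample size $N\to\infty$ and as the noise variance $\sigma^2\to0$. Criteria that achieve this without knowing $\sigma^2$ have been developed for linear models. Here we treat arbitrary countable families of signal models. The criterion averages the residual norm, raised to the power $2-N$, over a prior on each model. We bound its error probability by error probabilities of any competing rule, for every $N\ge3$, every signal-to-noise ratio (SNR) and every spherically symmetric noise. No factor in the bound depends on $N$ or on the models. As $N\to\infty$, the criterion has the same SNR threshold as the optimal test that knows the variance, provided the family has complexity $O(\sqrt N)$. This order is sharp. As $\sigma^2\to0$, it is consistent for any noise density whenever some rule is, provided each model is locally Lipschitz in at most $N-2$ parameters. No other fixed shift of the exponent has both properties.

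**Index Terms**

Consistency, minimum description length, model order selection, Newtonian potential, oracle inequality, unknown noise variance

## I. Introduction

A receiver that must count the components of a signal seldom knows the noise level, and the signal is often nonlinear in its parameters. The traditional test of a selection rule is consistency as $N\to\infty$. Ding and Kay [1] added a second test, consistency as $\sigma^2\to0$ with $N$ fixed. They showed that the usual form of the minimum description length (MDL) fails this test and that the exponentially embedded family (EEF) passes it. Their analysis takes the variance and the probability density function (PDF) of the noise as known. For nonlinear signals it linearizes the estimates in overfitted models, which requires the superfluous parameters to be identifiable.

Later work has concentrated on linear models. Refined forms of the MDL and of the Bayesian information criterion pass the high SNR test [2], [3]. Consistency conditions are known for order and subset selection [4], and sparse recovery is possible without noise statistics [5]. The criteria of [6], [7] are consistent in both limits for sparse regression. For nonlinear models with unidentifiable parameters, sufficient conditions for consistency as $N\to\infty$ are given in [8]. These results leave a more basic question open. Can a single criterion, told nothing about the noise level, succeed for general models whenever any rule succeeds?

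We answer this question for a criterion that we call the Newtonian description length (NDL). The main result, Theorem 1, compares the NDL with an arbitrary rule at finite $N$ and finite SNR. It assumes nothing about the models. Theorems 2 and 3 give the two optimal consistency properties stated in the abstract. These three theorems average the error over the priors, which are arbitrary. Theorem 4 shows that suitable priors give both consistencies at every parameter value. Theorem 5 shows that the exponent is forced.

The NDL is the Bayes rule for a flat prior on $\sigma^2$, so what is new is its performance guarantee. Maruyama and Strawderman [9] use power priors on the variance to obtain Bayes factors that do not depend on the spherical noise law, and prove their large sample consistency in linear models. Under group invariance, Bayes factors control the false alarm rate at each value of a nuisance parameter [10]. Competition with the best rule is the theme of universal hypothesis testing [11], where performance is measured by error exponents. We know of no earlier comparison for arbitrary signal models that loses no factor depending on $N$. Our main tool is the domination principle of classical potential theory [12]. The Newtonian kernel also appears in Stein's theory of shrinkage estimation [13].

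Section II defines the criterion. Section III proves the comparison, and Section IV treats consistency. Section V applies the results to linear signals and to sinusoids, and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem Statement

Let $N\ge3$, and consider finitely or countably many models
$$\mathcal H_i:\ \mathbf x=\mathbf s_i(\boldsymbol\theta_i)+\mathbf w,\qquad \mathbf x\in\mathbb R^N. \tag{1}$$
The maps $\mathbf s_i$ need only be measurable, and the models need not be nested. Model $i$ has a weight $\pi_i>0$, with $\sum_i\pi_i=1$, and a proper prior $\rho_i$ on its parameters. The NDL rule minimizes
$$\mathrm{NDL}(i)=-2\ln V_i(\mathbf x),\qquad V_i(\mathbf x)=\pi_i\int\|\mathbf x-\mathbf s_i(\boldsymbol\theta)\|^{2-N}\rho_i(d\boldsymbol\theta). \tag{2}$$
The sum $V=\sum_iV_i$ is locally integrable, so the minimum is attained for almost every $\mathbf x$. Ties go to the smallest index.

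Unless stated otherwise, the true index $p$ and the signal $\mathbf s$ are drawn from the priors. We write $P_e$ for the probability that the NDL does not select $p$. The noise level is not assumed to be drawn from any prior.

Let $\mu_i$ be $\pi_i$ times the distribution of the signal under $\mathcal H_i$. Put $\mu=\sum_i\mu_i$ and $\nu_i=\mu-\mu_i$. Let $g_t$ be the PDF of white Gaussian noise (WGN) of variance $t$. For a finite measure or a nonnegative integrable function $\eta$, define
$$G_t\eta=g_t*\eta,\qquad U_L\eta=\int_0^LG_t\eta\,dt,\qquad U\eta=U_\infty\eta .$$
Since
$$\int_0^\infty g_t(\mathbf x)\,dt=\frac{\Gamma(N/2-1)}{2\pi^{N/2}}\,\|\mathbf x\|^{2-N},$$
the NDL selects the model with the largest Newtonian potential $U\mu_i(\mathbf x)$.

We call the noise *isotropic* if, given $(p,\mathbf s)$, it has a PDF that depends on $\mathbf w$ only through $\|\mathbf w\|$. This PDF may have heavy tails, and its level and shape may depend on $(p,\mathbf s)$.

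## III. Comparison of the NDL with an Arbitrary Rule

### A. The Comparison Inequality

A competitor is any rule $\phi$, possibly randomized, that either names a model or abstains. It names model $i$ with probability $\phi_i(\mathbf x)$, where $\sum_i\phi_i\le1$. In WGN of variance $t$, define
$$\alpha(t)=\sum_i\int(1-\phi_i)\,G_t\mu_i\,d\mathbf x,\qquad \beta(t)=\sum_i\int\phi_i\,G_t\nu_i\,d\mathbf x. \tag{3}$$
Thus $\alpha(t)$ is the probability that $\phi$ fails to name the true model, and $\beta(t)$ is the probability that it names a wrong one.

**Theorem 1 (Comparison with any rule).** *For any models, priors and competitor $\phi$, and any $L>0$, the error probability of the NDL in WGN of variance $\sigma^2$ satisfies*
$$P_e\le\frac1L\int_{\sigma^2}^{\sigma^2+L}\alpha(t)\,dt+\frac1L\int_0^\infty\beta(t)\,dt. \tag{4}$$
*For any isotropic noise and any $T>0$,*
$$P_e\le\Pr\{\|\mathbf w\|^2>T\chi_N^2\}+\frac1L\int_0^{T+L}\alpha(t)\,dt+\frac1L\int_0^\infty\beta(t)\,dt, \tag{5}$$
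*where $\chi^2_N$ is an independent chi-square variable with $N$ degrees of freedom.*

So the NDL is reliable whenever some rule is reliable in slightly stronger noise and abstains when the noise is too strong. The competitor and the numbers $L,T$ may be tuned to the actual noise level. The NDL uses none of them.

This does not follow from Bayes optimality, which concerns an average over $\sigma^2$. Passing from that average to one given $\sigma^2$ by bounding likelihood ratios costs a factor of order $\sqrt N$. Such a factor would make the bound useless even for testing one regression coefficient.

### B. Proof of Theorem 1

We use the following form of the classical domination principle [12]. A short proof is included in Appendix A.

**Lemma 1 (Domination).** *Let $f\ge0$ be integrable and let $\nu$ be a finite measure. If $Uf\le U\nu$ almost everywhere on $\{f>0\}$, then $Uf\le U\nu$ almost everywhere.*

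Define $q_i$ by $\Pr\{p=i,\ \mathbf x\in A\}=\int_Aq_i$. By Newton's theorem, the mean of $\|\mathbf a-\mathbf w\|^{2-N}$ over the sphere $\|\mathbf w\|=r$ equals $\max(\|\mathbf a\|,r)^{2-N}$, which is at most $\|\mathbf a\|^{2-N}$. Conditioning on $(p,\mathbf s,\|\mathbf w\|)$ gives
$$Uq_i\le U\mu_i. \tag{6}$$

Let $E_i$ be the set where the NDL does not select $i$, and let $f_i=q_i1_{E_i}$. Then $P_e=\sum_i\int f_i$. At almost every point of $E_i$, some $j\ne i$ has $U\mu_j\ge U\mu_i$. At such a point (6) gives
$$Uf_i\le Uq_i\le U\mu_i\le U\nu_i .$$
By Lemma 1, $Uf_i\le U\nu_i$ holds almost everywhere in $\mathbb R^N$. We therefore have two global bounds,
$$U_Lf_i\le U_Lq_i\qquad\text{and}\qquad U_Lf_i\le U\nu_i .$$
Convolution with $g_t$ preserves mass. Weighting the two bounds by $1-\phi_i$ and $\phi_i$ gives
$$L\int f_i=\int U_Lf_i\le\int(1-\phi_i)\,U_Lq_i+\int\phi_i\,U\nu_i .$$
Let $\mathbf z$ be an independent standard Gaussian vector. Summing over $i$, we obtain
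$$LP_e\le\int_0^LE\big[1-\phi_p(\mathbf s+\mathbf w+\sqrt t\,\mathbf z)\big]dt+\int_0^\infty\beta(t)\,dt. \tag{7}$$
In WGN the first integrand is $\alpha(\sigma^2+t)$, which proves (4).

For isotropic noise, let $\mathbf B_t$ be an independent standard Brownian motion, and let $\tau$ be the first time that $\|\mathbf B_t\|=\|\mathbf w\|$. By rotational symmetry and the strong Markov property, $(p,\mathbf s,\mathbf B_{\tau+t})$ has the same law as $(p,\mathbf s,\mathbf w+\sqrt t\,\mathbf z)$. The first integral in (7) therefore equals
$$E\int_\tau^{\tau+L}\big[1-\phi_p(\mathbf s+\mathbf B_t)\big]dt\le L\Pr\{\tau>T\}+\int_0^{T+L}\alpha(t)\,dt .$$
Since $\tau>T$ implies $\|\mathbf B_T\|<\|\mathbf w\|$, (5) follows. ∎

The coefficient of the last term in (4) cannot be reduced. Take two equally likely models, $\mathbf s=\mathbf 0$ and $\mathbf s\sim\mathcal N(\mathbf 0,\mathbf I)$. Then $U\mu_2=\int_1^\infty G_t\mu_1\,dt<U\mu_1$, so $P_e=1/2$. Suppose $\sigma^2+L<1$. Let $\phi$ name model 1 when $\|\mathbf x\|^2/N$ lies in $(\sigma^2,\sigma^2+L)$, name model 2 when $\|\mathbf x\|^2/N-1$ lies there, and abstain otherwise. As $N\to\infty$, the two terms in (4) tend to $0$ and $1/2$.

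## IV. Consistency of the NDL

### A. Consistency as $\sigma^2\to0$

Here $N$ and the priors are fixed, and $\mathbf w=\sigma\mathbf u$. The vector $\mathbf u$ is independent of $(p,\mathbf s)$ and has an arbitrary PDF, so it may be colored, biased or heavy tailed. Put $r_i(\mathbf s)=\Pr\{p=i\mid\mathbf s\}$. No rule can have an error probability below the noiseless value
$$P_0=1-E\max_ir_i(\mathbf s).$$

**Theorem 2 (High SNR).** *Suppose that $V(\mathbf s)=\infty$ for $\mu$-almost every $\mathbf s$. This holds for all priors if each $\mathbf s_i$ is locally Lipschitz on an open parameter set of dimension $d_i\le N-2$. Then, for $\mu$-almost every $\mathbf s$ and every $i$,*
$$\frac{V_i(\mathbf s+\sigma\mathbf u)}{V(\mathbf s+\sigma\mathbf u)}\xrightarrow{P}r_i(\mathbf s)\quad\text{as }\sigma\to0. \tag{8}$$
*Moreover $P_e\to P_0$. In particular, the NDL is consistent if any rule is, including rules that know the noise distribution.*

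The proof is in Appendix B. The limit (8) is a relative of Doob's fine limit theorem for ratios of potentials [14].

Some spare samples are unavoidable. Suppose that the linear model of order $N$ is a candidate and that $\phi$ does not use $\sigma$. Consistency in WGN at all signals of order $N$ forces $\phi_N=1$ almost everywhere, because $G_t\phi_N\to\phi_N$ almost everywhere as $t\to0$. Such a rule never selects a lower order.

### B. Consistency as $N\to\infty$

Now the models, priors and noise may all change with $N$. A rule is consistent if its error probability tends to zero. We say that the family has *complexity at most* $K=K_N$ if there is a set $\mathcal C$ of at most $e^K$ points such that
$$\Pr\{\operatorname{dist}(\mathbf s,\mathcal C)^2\le K\}\to1. \tag{9}$$
This is a version of the index of resolvability of Barron and Cover [15].

**Theorem 3 (Optimal SNR threshold).** *Fix $0<v<v_*$, and let the noise be isotropic with $\Pr\{\|\mathbf w\|^2\le Nv\}\to1$. Then $P_e\to0$ in each of the following cases.*

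*(a) Some rule, which may know $v_*$, is consistent in WGN of variance $v_*$. In addition, either $K=O(\sqrt N)$, or $\|\mathbf s\|^2=NS+O_P(\sqrt N)$ for a constant $S$.*

*(b) A single rule is consistent in WGN of every variance $t<v_*$. In addition, either $K=o(N)$, or $K=O(N)$ and some estimator of the WGN variance is consistent at every $t>0$.*

The proof is in Appendix C. Under the side conditions of (a), the supremum of the variances at which the NDL is consistent equals that of the optimal test with known variance. Rescaling the data and all signals by a common factor does not change the decision. The theorem therefore also covers joint limits in $N$ and $\sigma$.

The order $\sqrt N$ in (a) cannot be improved, for the NDL or for any other rule that does not know the variance. Let $\sqrt N\ll K\ll N$ and $a=K/(2N)$. Take the equally likely models $\mathbf s=\mathbf 0$ and $\mathbf s\sim\mathcal N(\mathbf 0,a\mathbf I)$. Their complexity is at most $K$, and the energy detector is consistent at every known variance. But the second model in WGN of variance $t$ has the same law as the first in WGN of variance $t+a$. For any single rule, the error probabilities at these two variances add up to at least $1/2$.

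### C. Consistency at Every Parameter Value

Consistency in [1] refers to a fixed parameter. To treat this notion, let each model define an infinite sequence, whose first $N$ samples form $\mathbf s_i^N(\boldsymbol\theta)$. Let the parameter set $\Theta_i$ be open in $\mathbb R^{d_i}$. For nested models, $\Theta_i$ consists of the parameters of exact order $i$. Below, a cube is a compact cube in some $\Theta_i$.

*Assumption 1):* For each cube there is a $c$ such that $\mathbf s_i^N$ has Lipschitz constant at most $N^c$ on it, for all $N\ge3$.

*Assumption 2):* For any two cubes from different models, the distance $D_N$ between their images satisfies $D_N^2/\ln N\to\infty$.

**Theorem 4 (Both limits at every parameter).** *Under Assumption 1) there are weights $\pi_i$ and positive prior PDFs, independent of $N$ and of the noise, such that the following holds. For every $p$ and every $\boldsymbol\theta\in\Theta_p$, the NDL selects $p$ with probability tending to one in each of these limits.*

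*(a) $\sigma\to0$, with any PDF for $\mathbf u$ and any fixed $N\ge\max(3,d_p+2)$ at which model $p$ shares no signal with another model.*

*(b) $N\to\infty$, if Assumption 2) holds and the noise samples are independent draws from a fixed zero mean sub-Gaussian law with a bounded PDF.*

The proof is in Appendix D. The priors give little weight to signals that lie close to an earlier model, in the spirit of the nonlocal priors of [16].

### D. The Exponent Is Forced

The prior $\sigma^{\gamma-1}d\sigma$ replaces the exponent $2-N$ in (2) by $\gamma-N$. Jeffreys' prior has $\gamma=0$, and the flat prior on $\sigma$ has $\gamma=1$.

**Theorem 5 (Other exponents fail).** *Fix $\gamma\ne2$ and use the exponent $\gamma-N$. If $\gamma<2$, there is a problem satisfying Theorem 3(a) in which the error probability tends to one. If $2<\gamma<N$, there are two disjoint affine models with $N-2$ parameters for which the rule is inconsistent as $\sigma\to0$.*

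The proof is in Appendix E.

## V. Examples

### A. Linear Signal

Let $\mathbf s_i=\mathbf H_i\boldsymbol\theta_i$, where $\mathbf H_i$ has $i<N-2$ independent columns. Let $R_i$ be the residual sum of squares. Formally replacing $\rho_i$ by Lebesgue measure in (2) gives
$$\mathrm{NDL}(i)=(N-i-2)\ln R_i+\ln\det(\mathbf H_i^T\mathbf H_i)+c(N,i,\pi_i).$$
The first two terms are those of the extended Fisher information criterion [6], and they explain its relation to the NDL. Our theorems concern the exact integral with proper priors.

For sparse regression, consider combinations of at most $k$ out of $M$ unit vectors, with coefficients bounded by a power of $N$. Quantizing the coefficients gives $K=O(k\ln(MN))$. If this is $O(\sqrt N)$, the NDL attains the known-variance threshold for support recovery. No condition on the correlations between the vectors is needed.

### B. Non-Linear Signal

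Consider
$$s_i[n]=\sum_{l=1}^i\big(a_l\cos2\pi f_ln+b_l\sin2\pi f_ln\big),\qquad i\le M,$$
with $0<f_1<\dots<f_i<1/2$ and $(a_l,b_l)\ne(0,0)$. Assumption 1) follows by differentiation.

To check Assumption 2), take two cubes from different models. On the cube of the larger model, the frequencies are at least some $\delta>0$ from each other and from $0$ and $1/2$. One of them, say $f$, is at least $\delta/2$ from all frequencies of the smaller signal. The inner product of the difference signal with $e^{j2\pi fn}$ then has modulus at least $cN-O(1)$, uniformly over both cubes. Hence $D_N^2\ge c'N$ for large $N$.

The difference of two signals of different orders is a nontrivial combination of at most $4M-2$ complex exponentials. By the Vandermonde determinant, it cannot vanish on $4M-2$ consecutive samples. Theorem 4 thus gives both consistencies, the high SNR one for $N\ge\max(4M-2,\,3M+2)$. This includes the case $M=3$, $N=20$ simulated in [1], now with unknown noise.

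If the amplitudes are bounded by a power of $N$, then $K=O(M\ln N)$. Theorem 3(a) applies for $M=O(\sqrt N/\ln N)$, however weak or closely spaced the sinusoids are under the priors.

## VI. Conclusion

The NDL competes with every other rule at finite sample size and finite SNR, for arbitrary signal models. With two spare samples it attains the noiseless error probability at high SNR. For families of complexity $O(\sqrt N)$ it attains the known-variance threshold in large samples. We have not addressed the cost of evaluating (2), and we do not claim that its error decays at the best possible rate in $\sigma$.

## Appendix A: Proof of Lemma 1

The argument is of the type used for the maximal ergodic lemma. Put $E=\{f>0\}$ and $d_t=U_tf-U\nu$. The positive part $d_t^+$ is integrable and vanishes almost everywhere on $E$. Also $d_0^+=0$.

The semigroup property gives $U_{t+h}f=U_hf+G_hU_tf$ and $G_hU\nu\le U\nu$. Hence
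$$d_{t+h}^+\le U_hf+G_hd_t^+ .$$
Integrate over the complement of $E$, where $f=0$. This yields
$$\int d_{t+h}^+\le h\,\omega(h)+\int d_t^+,\qquad \omega(h)=\sup_{0<r\le h}\|G_rf-f\|_1 .$$
Iterating $n$ times with $h=L/n$ gives $\int d_L^+\le L\,\omega(L/n)$, which tends to zero as $n\to\infty$. Thus $U_Lf\le U\nu$ almost everywhere. Let $L\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Put $m=N-2$, fix $\mathbf s$, and let $B_r$ be the ball of radius $r$ about $\mathbf s$. For a finite measure $\eta$, write $V_\eta(\mathbf x)=\int\|\mathbf x-\mathbf a\|^{-m}\eta(d\mathbf a)$ and
$$F_\eta(\sigma)=\int\frac{\eta(d\mathbf a)}{(\sigma+\|\mathbf s-\mathbf a\|)^m}=m\int_0^\infty\frac{\eta(B_r)}{(\sigma+r)^{m+1}}\,dr. \tag{10}$$
As $\sigma\downarrow0$, $F_\eta(\sigma)$ increases to $V_\eta(\mathbf s)$.

**Lemma 2.** *If $F_\eta(\sigma)/F_\lambda(\sigma)\to0$, then $V_\eta(\mathbf s+\sigma\mathbf u)/V_\lambda(\mathbf s+\sigma\mathbf u)\xrightarrow{P}0$ for every PDF of $\mathbf u$.*

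*Proof:* Fix $R\ge1$. For $\|\mathbf u\|\le R$, the triangle inequality gives $V_\lambda(\mathbf s+\sigma\mathbf u)\ge R^{-m}F_\lambda(\sigma)$. Since $m<N$,
$$\int_{\|\mathbf u\|\le R}\|\mathbf u-\mathbf b\|^{-m}d\mathbf u\le C_R(1+\|\mathbf b\|)^{-m}$$
for all $\mathbf b$. Taking $\mathbf b=(\mathbf a-\mathbf s)/\sigma$ gives
$$\int_{\|\mathbf u\|\le R}V_\eta(\mathbf s+\sigma\mathbf u)\,d\mathbf u\le C_RF_\eta(\sigma).$$
The ratio therefore tends to zero in Lebesgue measure on every ball. It follows that it tends to zero in probability under any PDF. ∎

We use two standard facts about differentiation of Radon measures on Euclidean space [17, Ch. 1]. The derivative of one such measure with respect to another, $\rho$, is finite $\rho$-almost everywhere. Also, $\rho$-almost every point is a Lebesgue point, relative to $\rho$, of a given bounded measurable function.

By the first fact, for $\rho_i$-almost every $\boldsymbol\theta$, small balls of radius $r$ about $\boldsymbol\theta$ have $\rho_i$-mass at least $c(\boldsymbol\theta)r^{d_i}$. If $\mathbf s_i$ is locally Lipschitz, then $\mu(B_r)\ge c'r^{d_i}$ for small $r$ at $\mathbf s=\mathbf s_i(\boldsymbol\theta)$. For $d_i\le m$, (10) gives $V(\mathbf s)=\infty$. This proves the sufficient condition.

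Now let $\mathbf s$ satisfy $V(\mathbf s)=\infty$ and be a Lebesgue point of every $r_i=d\mu_i/d\mu$. Put $\eta=|r_i-r_i(\mathbf s)|\,\mu$. Given $\epsilon>0$, there is an $r_0$ such that $\eta(B_r)\le\epsilon\mu(B_r)$ for $r\le r_0$. By (10),
$$F_\eta(\sigma)\le\epsilon F_\mu(\sigma)+r_0^{-m}.$$
Since $F_\mu(\sigma)\to\infty$, we get $F_\eta/F_\mu\to0$. Lemma 2 and the inequality $|V_i-r_i(\mathbf s)V|\le V_\eta$ prove (8).

Both sides of (8) sum to one over $i$, so the convergence also holds in $\ell^1$, in probability. The selected index $\hat p$ therefore satisfies $r_{\hat p}(\mathbf s)\xrightarrow{P}\max_ir_i(\mathbf s)$. Since $P_e=1-E\,r_{\hat p}(\mathbf s)$, bounded convergence completes the proof. ∎

## Appendix C: Proof of Theorem 3

*Step 1: Estimating the variance.* Estimation of a noise level from one low-complexity observation is studied in [18], [19]. An elementary bound suffices here. Let $\mathbf x=\mathbf s+\sqrt t\,\mathbf z$ and $\hat t=\operatorname{dist}(\mathbf x,\mathcal C)^2/N$. For $\mathbf c\in\mathcal C$, write $\mathbf s-\mathbf c=\|\mathbf s-\mathbf c\|\,\mathbf e$ with $\mathbf e$ a unit vector. Expanding the square gives
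$$-t(\mathbf e^T\mathbf z)^2\le\|\mathbf x-\mathbf c\|^2-t\|\mathbf z\|^2\le2\|\mathbf s-\mathbf c\|^2+t(\mathbf e^T\mathbf z)^2 .$$
A union bound, conditional on $\mathbf s$, shows that $\max_{\mathbf c}(\mathbf e^T\mathbf z)^2=O_P(K+1)$. With (9), this gives
$$\hat t-t=O_P\big(N^{-1/2}+K/N\big). \tag{11}$$
If instead $\|\mathbf s\|^2=NS+O_P(\sqrt N)$, take $\mathcal C=\{\mathbf 0\}$ and $\hat t=\|\mathbf x\|^2/N-S$. Then $K=O(N)$ and $\hat t-t=O_P(N^{-1/2})$.

So in every case of the theorem, $K=O(N)$ and a consistent $\hat t$ exists. In case (a) its error is $O_P(N^{-1/2})$.

*Step 2: Case (b).* Let $\psi$ be the given rule. Choose $T$ and $L>0$ with $v<T<T+L<v_*$. Let $\phi$ agree with $\psi$ when
$$\hat t\le T+L\quad\text{and}\quad\operatorname{dist}(\mathbf x,\mathcal C)^2\le CN,$$
and abstain otherwise. Choose the constant $C$ so that $(\sqrt K+\sqrt{Nv_*})^2\le CN$ for all $N$.

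Then $\alpha(t)\to0$ for $t<T+L$. Also $\beta(t)\to0$ for every $t$, because $\psi$ is consistent for $t<v_*$, while $\phi$ abstains with probability tending to one for $t>T+L$.

The set where $\phi$ can answer has volume at most $e^K(2\pi eC)^{N/2}$, and the PDF of $\mathbf x$ is at most $(2\pi t)^{-N/2}$. Hence there is a constant $C'$ such that
$$\beta(t)\le\min\{1,(C'/t)^{N/2}\}\le\min\{1,(C'/t)^{3/2}\}.$$
By dominated convergence, both integrals in (5) tend to zero. The first term of (5) tends to zero because $v<T$.

*Step 3: Case (a).* Let $\psi_0$ be the given rule, and let $e_0(t)$ be its error probability in WGN of variance $t$. For $|\delta|<1$, the Cauchy–Schwarz inequality gives
$$e_0\big(v_*(1+\delta)\big)^2\le e_0(v_*)\int\frac{g_{v_*(1+\delta)}^2}{g_{v_*}}=e_0(v_*)\,(1-\delta^2)^{-N/2}. \tag{12}$$
Round $\hat t$ down to a multiple $\tilde t$ of $N^{-1/2}$. Let $\psi$ add independent WGN of variance $(v_*-\tilde t)^+$ to the data and then apply $\psi_0$.

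Fix $t<v_*$ and $A>0$. For large $N$, the error probability of $\psi$ at variance $t$ is at most
$$\Pr\{|\tilde t-t|>AN^{-1/2}\}+\sum_ye_0(v_*+t-y).$$
Here $y$ runs over the at most $2A+1$ grid points within $AN^{-1/2}$ of $t$. The sum tends to zero by (12). By Step 1, the upper limit of the first term tends to zero as $A\to\infty$. Thus $\psi$ is consistent for every $t<v_*$, and Step 2 applies. ∎

## Appendix D: Proof of Theorem 4

*Construction.* List cubes $Q_1,Q_2,\dots$ that together cover every $\Theta_i$, and let $i(k)$ be the model of $Q_k$. Let $D_N(k,l)$ be the distance between the images of $Q_k$ and $Q_l$ in $\mathbb R^N$.

By Assumption 1), there is a $b_k\ge k$ such that, for each $N\ge3$, the image of $Q_k$ has a $1/N$-net consisting of at most $N^{b_k}$ of its points. Under Assumption 2), choose $N_k$ so that
$$D_N(k,l)^2\ge k\,b_k\ln N\quad\text{whenever }N\ge N_k,\ l<k,\ i(l)\ne i(k). \tag{13}$$
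If Assumption 2) fails, put $N_k=k$. Choose $a_k>0$ so small that $a_k\le2^{-k}e^{-N_k^2}$ and
$$a_k\le2^{-k}D_N(k,l)^{N-2}\quad\text{whenever }l<k,\ 3\le N\le k,\ D_N(k,l)>0. \tag{14}$$
Spread mass $a_k$ uniformly over $Q_k$ and sum over $k$. This defines the weights and priors up to a common factor, which does not affect the decision.

Now fix $\boldsymbol\theta\in Q_l$ with $i(l)=p$, and let $\mathbf s=\mathbf s_p^N(\boldsymbol\theta)$.

*Part (a).* The Lipschitz condition gives $\mu_p(B_r)\ge cr^{d_p}$ for small $r$, so $F_{\mu_p}(\sigma)\to\infty$. On the other hand,
$$F_{\nu_p}(\sigma)\le\sum_{k:\,i(k)\ne p}a_kD_N(k,l)^{2-N}<\infty .$$
Indeed, each distance is positive by compactness, and by (14) the terms with $k>\max(l,N)$ are at most $2^{-k}$. Lemma 2 gives the result.

*Part (b).* Let $\sigma^2$ be the noise variance. We may restrict attention to the event $1\le\|\mathbf w\|^2\le2\sigma^2N$, whose probability tends to one. By Assumption 1), $\mu_p(B_{1/N})\ge N^{-b}$ for some fixed $b$. Hence
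$$\|\mathbf w\|^{N-2}V_p(\mathbf x)\ge N^{-b}(1+1/N)^{2-N}\ge N^{-b-1}. \tag{15}$$

Let $A$ be a large constant. Call a cube $Q_k$ with $i(k)\ne p$ *far* if $D_N(k,l)^2\ge Ab_k\ln N$, and *near* otherwise.

There is a $C$ such that $\Pr\{|\mathbf e^T\mathbf w|>y\}\le2e^{-y^2/C}$ for all unit vectors $\mathbf e$. Take a union bound over the net points $\mathbf c$ of the far cubes, with $\mathbf e$ the direction of $\mathbf c-\mathbf s$. Except with probability $2\sum_kN^{-b_k}\to0$, each such point has $(\mathbf e^T\mathbf w)^2\le2Cb_k\ln N$. For $A>8C$ it then satisfies
$$\|\mathbf x-\mathbf c\|^2\ge\|\mathbf w\|^2+\tfrac12\|\mathbf c-\mathbf s\|^2-2(\mathbf e^T\mathbf w)^2\ge\|\mathbf w\|^2+(A/2-4C)\ln N .$$
Every signal $\mathbf s'$ of a far cube is within $1/N$ of a net point. For large $N$ it therefore has $\|\mathbf x-\mathbf s'\|^2\ge\|\mathbf w\|^2+A'\ln N$, where $A'=A/2-4C-1$. If $A$ is large enough, then
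$$\left(\frac{\|\mathbf w\|}{\|\mathbf x-\mathbf s'\|}\right)^{N-2}\le\left(1+\frac{A'\ln N}{2\sigma^2N}\right)^{-(N-2)/2}\le N^{-b-2}$$
for large $N$. So the far cubes contribute at most $N^{-b-2}$ to $\|\mathbf w\|^{N-2}\sum_{j\ne p}V_j(\mathbf x)$.

For large $N$, Assumption 2) makes every competing cube with $k\le\max(l,A)$ far. By (13), every near cube then has $N_k>N$. The near cubes thus have total mass at most $e^{-N^2}$. The PDF of $\mathbf w$ is at most $e^{O(N)}$. Splitting at $\|\mathbf w-\mathbf a\|=1$ gives $\sup_{\mathbf a}E\|\mathbf w-\mathbf a\|^{2-N}\le e^{O(N)}$. By Markov's inequality, the near cubes contribute $O_P(e^{-N^2+O(N\ln N)})$.

Both contributions are negligible compared with (15). ∎

## Appendix E: Proof of Theorem 5

Here $V_i$ denotes (2) with exponent $\gamma-N$.

Let $\gamma<2$. Take $\mathbf s=\mathbf 0$ under $\mathcal H_1$ and $\mathbf s\sim\mathcal N(\mathbf 0,\mathbf I)$ under $\mathcal H_2$. Let $\pi_2=1/\ln N$, and use WGN of unit variance. The complexity is zero, and the rule that always selects $\mathcal H_1$ is consistent at every variance. So the conditions of Theorem 3(a) hold.

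If $\gamma\le0$, then $V_2\equiv\infty$ and $\mathcal H_2$ is selected almost surely. If $0<\gamma<2$, then
$$\frac{V_2(\mathbf x)}{V_1(\mathbf x)}=\frac{\pi_2}{\pi_1}\cdot\frac{\int_0^\infty t^{\gamma/2-1}g_{1+t}(\mathbf x)\,dt}{\int_0^\infty t^{\gamma/2-1}g_t(\mathbf x)\,dt}.$$
Under $\mathcal H_1$ we have $\|\mathbf x\|^2=N+O_P(\sqrt N)$. Uniformly for $t\le N^{-1/2}$,
$$\ln\frac{g_{1+t}(\mathbf x)}{g_1(\mathbf x)}\ge-\frac{Nt}{2}+\frac{\|\mathbf x\|^2t(1-t)}2\ge-O_P(1).$$
The upper integral is therefore at least $g_1(\mathbf x)N^{-\gamma/4}e^{-O_P(1)}$. With $a=(N-\gamma)/2$ and $y=\|\mathbf x\|^2/2$, the lower integral equals $g_1(\mathbf x)\Gamma(a)y^{-a}e^y$. By Stirling's formula this is $g_1(\mathbf x)\,O_P(N^{-1/2})$. Hence
$$\frac{V_2(\mathbf x)}{V_1(\mathbf x)}\ge\frac{N^{(2-\gamma)/4}}{\ln N}\,e^{-O_P(1)}\xrightarrow{P}\infty ,$$
and the error probability tends to one.

Now let $2<\gamma<N$. Give the two models uniform priors on disjoint parallel unit cubes of dimension $N-2$. Since $0<N-\gamma<N-2$, the function $V_2/\pi_2$ is bounded on $\mathbb R^N$. The function $V_1/\pi_1$ has a positive lower bound on a bounded neighborhood of the second cube. For small $\pi_2$, the rule selects $\mathcal H_1$ throughout that neighborhood. Its error probability is then at least $\pi_2-o(1)$ as $\sigma\to0$, although $P_0=0$. ∎
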